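# Second-Order Dynamic Regret Against Rough Comparators: Exact Minimax Constants in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokcesu and Kozat bound the dynamic regret of online convex optimization by $O(\sqrt{D_*P_*+D^2}\,G_T)$. Here $D_*$ and $P_*$ are the diameter and path variation of the comparator, $D$ is the diameter of the decision set, and $G_T^2$ is the sum of squared subgradient norms. The factor $\sqrt{D_*P_*}$ is an upper bound on the 2-variation $V_*$ of the comparator. We show that it can be replaced by $\frac2\pi V_*L_*+O(V_*+D_*\ln(1+L_*))$, where $L_*=\ln(D_*P_*/V_*^2)$, and that no dimension-free guarantee has a smaller constant than $2/\pi$. We also find the exact leading constant of the minimax regret for comparators of bounded $p$-variation, for every fixed $p\ge2$ as the horizon grows, and in the limit $p\uparrow2$. The exact lower bounds use a Euclidean ball whose dimension equals the horizon. The upper bounds hold on every compact convex set. One algorithm attains all of these constants without prior information on the comparator, the subgradients or the horizon. It mixes countably many runs, and we make no efficiency claim for it.

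## I. Introduction

### A. Preliminaries

In online convex optimization, a learner commits to a decision $x_t$ and then pays a convex loss $f_t(x_t)$. When the environment drifts, the learner is compared with a moving sequence $u_1,\dots,u_T$, and its excess loss is called the dynamic regret [2]. The usual measure of difficulty is the path variation $P_*=\sum_t\|u_{t+1}-u_t\|$. For Lipschitz losses, the optimal order is $\sqrt{(1+P_*)T}$ [3]. This result has adaptive and unconstrained versions [4], [5], and it can also be derived from switching regret [6].

Gokcesu and Kozat [1] drop the Lipschitz assumption and bring in the comparator's own diameter $D_*$. Their main guarantee is
$$O\Big(\sqrt{D_*P_*+D^2}\;G_T\Big),\qquad G_T^2=\sum_{t\le T}\|g_t\|^2. \tag{1}$$

The product $D_*P_*$ bounds the sum of squared increments along any subsequence of the comparator. The largest such sum is the squared 2-variation $V_*^2$, and it can be far smaller. For example, if $\|u_t-u_s\|=\sqrt{|t-s|/T}$, then $V_*\le1$, while $\sqrt{D_*P_*}$ is about $T^{1/4}$. This raises the question of how closely (1) can be made to approach $V_*G_T$.

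The closest algorithms use wavelet dictionaries [7], squared increments of locally averaged comparators [8], and translation-invariant kernels on the time axis [9]. Their guarantees carry factors polylogarithmic in $T$. Chaining gives the orders of growth for Hölder classes in online regression [10], [11], and the threshold $p=2$ for $p$-variation is classical in empirical process theory [12]. The orders in $T$ below are the ones these works suggest. To our knowledge, they give neither the leading constants nor the horizon-free bound (2).

### B. Contributions

Let $L_*=\ln(D_*P_*/V_*^2)$. We construct an algorithm that knows only the decision set and has dynamic regret at most
$$\Big(\frac2\pi V_*L_*+O\big(V_*+D+D_*\ln(1+L_*)\big)\Big)G_T \tag{2}$$
against every comparator. Since $V_*(1+L_*)\le2\sqrt{D_*P_*}$, this implies (1). The dependence on the ratio $D_*P_*/V_*^2$ falls from a square root to a logarithm. The logarithm is necessary even in dimension one, and the constant $2/\pi$ is optimal in high dimension.

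We also determine the minimax regret for comparators of $p$-variation at most $V$. In the table, $V$ and $D$ are fixed, the dimension is unrestricted, and $c_p$ is the explicit integral (4).

| Exponent | Minimax regret divided by $VG_T$ | Limit |
|---|---|---|
| $p>2$ | $(c_p+o(1))\,T^{1/2-1/p}$ | $T\to\infty$ |
| $p=2$ | $\frac1\pi\ln T+O(1)$ | $T\to\infty$ |
| $p<2$, worst horizon | $\big(\frac4\pi+o(1)\big)/(2-p)$ | $p\uparrow2$ |

The algorithm behind (2) attains all three leading constants as well.

The lower bounds pair orthogonal subgradients, as in [13], with a truncated helix of von Neumann and Schoenberg [14]. The upper bounds rest on two facts. First, for $p\ge2$, the quadratic penalty matched to this helix is a *nonnegative* combination of squared increments, so the $p$-variation controls it. Second, indexing time by the movement of the accumulated subgradient removes the horizon from the bound. The constant $1/\pi$ comes from the same integral as in the factorization norm of the prefix-sum matrix [15].

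### C. Organization

Section II states the problem. Section III gives the tuned algorithms and the matching lower bounds. Section IV removes the tuning, and Section V concludes. The longer proofs are in the appendix.

## II. Problem Description

Let $\mathcal K\subset\mathbb R^N$ be compact and convex, with diameter $D>0$. At round $t$, the learner chooses $x_t\in\mathcal K$ and observes a subgradient $g_t\in\partial f_t(x_t)$ of a convex loss. For a comparator $u_1,\dots,u_T\in\mathcal K$, the dynamic regret is
$$R_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\le\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$

The $p$-variation of $u$ is
$$V_p(u)=\max_{t_0<\dots<t_k}\Big(\sum_{i=1}^k\|u_{t_i}-u_{t_{i-1}}\|^p\Big)^{1/p}.$$
It is nonincreasing in $p$. We write $P_*=V_1(u)$, $V_*=V_2(u)$ and $D_*=\max_{s,t}\|u_t-u_s\|$. Then $D_*\le V_*\le\sqrt{D_*P_*}$, so $L_*\ge0$. For constant $u$, set $L_*=0$.

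For a comparator class $\Omega$, define
$$\mathcal M(\Omega)=\sup_{\mathcal K}\ \inf_{\text{algorithms}}\ \sup\ R_T^d/G .$$
The outer supremum is over all dimensions and all sets of diameter $D$. The algorithm is deterministic and knows $\mathcal K$, $\Omega$ and a budget $G$. The inner supremum is over losses with $G_T\le G$ and comparators in $\Omega$ that lie in $\mathcal K$. Our lower bounds also hold, in expectation, for randomized algorithms. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *strategy* is a causal rule that outputs arbitrary vectors $y_t\in\mathbb R^N$. Its regret against a sequence $w$ is $\sum_t\langle g_t,y_t-w_t\rangle$. If we add strategies and add their comparators, the regrets add [18]. Feasibility is restored by the following known reduction.

**Lemma 1** (Cutkosky [4]). *Let $\mathcal S$ be closed and convex. Every strategy can be converted into one with outputs in $\mathcal S$. Against any sequence in $\mathcal S$, the new regret is at most that of the original strategy on some vectors $\tilde g_t$ with $\|\tilde g_t\|\le\|g_t\|$.*

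*Proof.* Output the projection $x_t$ of $y_t$ onto $\mathcal S$. Let $n_t$ be the unit vector along $y_t-x_t$, or zero if $y_t=x_t$. Return $\tilde g_t=g_t-\min(0,\langle g_t,n_t\rangle)n_t$ to the strategy. For $u\in\mathcal S$, we have $\langle n_t,x_t-u\rangle\ge0$ and $\langle\tilde g_t,n_t\rangle\ge0$. Hence $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,x_t-u\rangle\le\langle\tilde g_t,y_t-u\rangle$. ∎

Projected subgradient descent with step sizes $D/(\sqrt2G_t)$ has regret at most $\sqrt2DG_T$ against the fixed point $u_1$ [1, Corollary 2]. Suppose a strategy has regret at most $\Phi G$ against $w_t=u_t-u_1$ whenever $G_T\le G$. Adding the two and applying Lemma 1 gives
$$R_T^d\le(\Phi+\sqrt2D)\,G. \tag{3}$$
The sequence $w$ has the same variations as $u$, and $\|w_t\|\le D_*\le\min(D,V_p(u))$.

## III. Online Subgradient Filtering

### A. Optimal Filters

For $p>1$, set
$$S_p(\omega)=a_p\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-1-2/p},\qquad c_p=\frac1\pi\int_0^\pi\sqrt{S_p(\omega)}\,d\omega, \tag{4}$$
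where $a_p=\Gamma(1+2/p)\sin(\pi/p)$. The constant $c_p$ is finite and continuous for $p>2$. Unfolding the sum and using $\int_0^\infty(1-\cos x)x^{-1-2/p}dx=\pi/(2a_p)$ gives
$$\frac1{2\pi}\int_{-\pi}^\pi(2-2\cos k\omega)S_p(\omega)\,d\omega=|k|^{2/p},\qquad k\in\mathbb Z. \tag{5}$$
Thus $S_p$ is the spectrum of fractional Brownian motion of index $1/p$, sampled at the integers.

**Lemma 2.** *For $p\ge2$, there are summable weights $\nu_k\ge0$ such that*
$$\psi_p(\omega):=S_p(\omega)^{-1/2}=\sum_{k\ge1}\nu_k(2-2\cos k\omega).$$
*For $p>2$, they satisfy $\sum_k\nu_kk^{2/p}=c_p$.*

The idea behind the lemma is the known fact that fractional Brownian covariances of index at most $1/2$ are Green functions; see [16]. We give a direct proof. For $p=2$, the Fourier series of $|\sin|$ gives
$$\psi_2(\omega)=2|\sin(\omega/2)|,\qquad \nu_k=\frac4{\pi(4k^2-1)}.$$

For $\beta>0$ and finitely supported $U:\mathbb Z\to\mathbb R^N$, define a kernel and an energy by
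$$\kappa(j)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\cos j\omega}{\beta+\psi_p(\omega)}\,d\omega,$$
$$\mathcal E(U)=\beta\sum_i\|U(i)\|^2+\sum_{k\ge1}\nu_k\sum_i\|U(i+k)-U(i)\|^2 .$$

The next lemma is the standard analysis of kernel gradient descent, which was applied to dynamic regret in [9]. We allow the time index to depend on the data.

**Lemma 3.** *Let $p\ge2$ and $\eta>0$, and let each $\tau_t\in\mathbb Z$ be known before round $t$. For every finitely supported $U$, the strategy $y_t=-\eta\sum_{s<t}\kappa(\tau_t-\tau_s)g_s$ satisfies*
$$\sum_{t=1}^T\langle g_t,y_t-U(\tau_t)\rangle\le\frac{\mathcal E(U)}{2\eta}+\frac\eta2\kappa(0)G_T^2 .$$

*Proof.* Expanding the square gives
$$Q:=\frac1{2\pi}\int_{-\pi}^\pi\frac{\|\sum_tg_te^{i\tau_t\omega}\|^2}{\beta+\psi_p(\omega)}\,d\omega=\kappa(0)G_T^2-\frac2\eta\sum_t\langle g_t,y_t\rangle .$$
By Parseval's identity and Cauchy–Schwarz,
$$-\sum_t\langle g_t,U(\tau_t)\rangle\le\sqrt{Q\,\mathcal E(U)}\le\frac{\eta Q}2+\frac{\mathcal E(U)}{2\eta}.$$
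Substituting the expression for $Q$ proves the lemma. ∎

### B. Comparators of Bounded 2-Variation

With $\tau_t=t$, Lemma 3 leads to a factor $\ln T$. To avoid it, we advance the index only when the accumulated subgradient has moved by more than a threshold. Such stopping times are familiar from variation inequalities for martingales [17]. An extra term $-3\eta z_t$ in the output pays for the number of advances.

**Algorithm 1** (parameters $r,V,P,G$).

1. Set $L=\ln(rP/V^2)$, $m=\lceil e^{2L}\rceil$, $\eta=V/G$ and $\lambda=VG/P$. Use the kernel $\kappa$ with $p=2$ and $\beta=1/m$. Start from $\tau_1=1$ and $z_1=0$.
2. At round $t$, output $y_t=-\eta\sum_{s<t}\kappa(\tau_t-\tau_s)g_s-3\eta z_t$.
3. If $\|z_t+g_t\|>\lambda$, set $(\tau_{t+1},z_{t+1})=(\tau_t+1,0)$. Otherwise set $(\tau_{t+1},z_{t+1})=(\tau_t,z_t+g_t)$.

**Theorem 1.** *Let $0<r\le V$ and $V^2\le rP$. Whenever $G_T\le G$, the regret of Algorithm 1 is at most*
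$$\Big(\frac2\pi L+9\Big)VG$$
*against every $w$ with $\|w_t\|\le r$, $V_2(w)\le V$ and $V_1(w)\le P$.*

### C. Other Exponents

For $p>2$, a single filter with $\tau_t=t$ suffices. For $p<2$, we split the comparator into wide bands of scales and run Algorithm 1 on each band.

**Theorem 2.** *Fix $V,G>0$, and consider sequences with $\|w_t\|\le V$ and $V_p(w)\le V$. Whenever $G_T\le G$, the following regret bounds are attainable.*

*(a) For $p>2$ and at most $T$ rounds, the regret is at most $(c_pT^{1/2-1/p}+C_p)VG$. The constant $C_p$ is locally bounded in $p$.*

*(b) For $3/2\le p<2$ and any number of rounds, the regret is at most $(1+C\gamma^{1/3})VG/(\pi\gamma)$, where $\gamma=1/p-1/2$.*

### D. Minimax Dynamic Regret Lower Bounds

One construction matches all three upper bounds.

**Theorem 3.** *Let $\mathcal K$ be the origin-centered ball of diameter $D$ in $\mathbb R^T$. Let $p>1$, $V,G>0$, $0<d\le D$ and $0<\delta\le\pi$ satisfy*
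$$\frac{V^2T^{-2/p}}\pi\int_\delta^\pi S_p\le\frac{d^2}4. \tag{6}$$
*For every algorithm, there are linear losses with $\|g_t\|=G/\sqrt T$, and a comparator with $\|u_t\|\le d/2$ and $\|u_t-u_s\|\le V(|t-s|/T)^{1/p}$, such that*
$$R_T^d\ge VG\,T^{1/2-1/p}\cdot\frac1\pi\int_\delta^\pi\sqrt{S_p}. \tag{7}$$

*Proof.* Take independent uniform signs $\sigma_t$ and the coordinate vectors $e_t$. Let $g_t=-\sigma_te_tG/\sqrt T$. Since $x_t$ is independent of $\sigma_t$, the learner's expected loss is zero. Define
$$\rho(j)=\frac{VT^{-1/p}}\pi\int_\delta^\pi\sqrt{S_p(\omega)}\cos(j\omega)\,d\omega,\qquad u_t=\sum_{s=1}^T\rho(t-s)\sigma_se_s .$$
Extending the coordinate range from $\{1,\dots,T\}$ to $\mathbb Z$ can only increase norms and distances. Parseval's identity therefore gives the norm bound from (6) and the increment bound from (5). For every choice of signs, the comparator's loss is $-\rho(0)G\sqrt T$. Some choice of signs then gives (7). ∎

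Let $\Omega(d,V,P)$ consist of the comparators, of any length, with $D_*\le d$, $V_*\le V$ and $P_*\le P$.

**Corollary 1.** *Let $0<d\le\min(D,V)$, $V^2\le dP$ and $L=\ln(dP/V^2)$. Then*
$$\frac2\pi VL\ \le\ \mathcal M(\Omega(d,V,P))\ \le\ \frac2\pi VL+9V+\sqrt2D .$$

*Proof.* The upper bound follows from Theorem 1 and (3). For the lower bound, use Theorem 3 with $p=2$, $T=\lfloor P^2/V^2\rfloor$ and $\delta=4V^2/(\pi Td^2)$. Since $T\ge P^2/(2V^2)$, we have $\delta\le\frac8\pi e^{-2L}\le\pi e^{-2L}$. Condition (6) holds because $\int_\delta^\pi S_2=\frac12\cot(\delta/2)\le1/\delta$. The comparator has $D_*\le d$, $V_*\le V$ and $P_*\le V\sqrt T\le P$. Finally, $\sqrt{S_2(\omega)}\ge1/\omega$, so the integral in (7) is at least $2L$. ∎

Let $\Omega_{p,T}(V)$ consist of the comparators of length $T$ with $V_p\le V$.

**Corollary 2.** *Fix $V,D>0$.*

*(a) For $p>2$, $\mathcal M(\Omega_{p,T}(V))=(c_p+o(1))VT^{1/2-1/p}$ as $T\to\infty$.*

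*(b) $\mathcal M(\Omega_{2,T}(V))=\frac1\pi V\ln T+O(1)$ as $T\to\infty$.*

*(c) For $1\le p<2$, $\sup_T\mathcal M(\Omega_{p,T}(V))$ is finite. It equals $(\frac4\pi+o(1))V/(2-p)$ as $p\uparrow2$.*

The logarithm in Corollary 1 is also present in low dimension, by the classical construction with tent functions.

**Claim 1.** *Under the assumptions of Corollary 1, let $L\ge2$. On every convex set of diameter $D$, including a segment, every algorithm has worst-case regret at least $cVLG$ against $\Omega(d,V,P)$.*

### E. Comparing with Layered Path-Variation Bounds

Section IV-C of [1] splits a comparator into layers, $u_t=x+\sum_jv_t^{(j)}$, and charges $\sqrt{D_j(P_j+D_j)}\,G_T$ for a layer with diameter $D_j$ and path variation $P_j$. With centered layers, this charge exceeds the optimal leading term by a factor of at least $\sqrt2$, even with unit constant and the best splitting.

**Claim 2.** *Let $u$ be the comparator in the proof of Corollary 1. Suppose $u_t=x+\sum_jv^{(j)}_t$, where $x\in\mathcal K$ and $v^{(j)}$ has path variation $P_j$ and lies in the origin-centered ball of diameter $D_j$. Then*
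$$\sum_j\sqrt{D_j(P_j+D_j)}\ge\sqrt2\Big(\frac2\pi VL-\frac D2\Big).$$

## IV. Universal Regret for Unknown Variations

An ordinary doubling trick would multiply the leading constant. We instead use many staggered restart schedules, one of which ends with a nearly exact budget. We combine the runs by clipping [19], betting [20] and addition [18].

**Lemma 4.** *For each $a$ in a countable set, let $\Omega_a$ be a class of sequences with $\|w_t\|\le r_a$ that is closed under restriction to time intervals. Suppose that, for every $G>0$, some strategy has regret at most $\Phi_aG$ against $\Omega_a$ whenever $G_T\le G$. Let the weights $\pi_a\in(0,1]$ satisfy $\sum_ar_a\pi_a\le CD$.*

*Then one algorithm, given no bound on $T$ or $G_T$, guarantees*
$$R_T^d\le\Big(\Phi_a+Cr_a\ln\frac{2+\Phi_a/r_a}{\pi_a}+CD\Big)G_T$$
*for every $a$ and every comparator with $(u_t-u_1)_t\in\Omega_a$. Against constant comparators, its regret is at most $CDG_T$.*

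Applying the lemma to grids of parameters gives the main result.

**Theorem 4.** *For every compact convex $\mathcal K$, there is a deterministic algorithm, given only $\mathcal K$, with the following guarantees for all convex losses and all comparators.*

*(a) For every $T$,*
$$R_T^d\le\Big(\frac2\pi V_*L_*+C\big(V_*+D+D_*\ln(1+L_*)\big)\Big)G_T .$$

*(b) For every fixed $p>2$, as $T\to\infty$,*
$$R_T^d\le\big((c_p+o(1))V_p(u)T^{1/2-1/p}+O_p(D\ln T)\big)G_T .$$

*(c) For every $T$ and $3/2\le p<2$, with $\gamma=1/p-1/2$,*
$$R_T^d\le\Big(\frac{1+C\gamma^{1/3}}{\pi\gamma}V_p(u)+CD\ln\frac1\gamma\Big)G_T .$$

**Remark 1.** No dimension-free version of (a) has a smaller coefficient than $2/\pi$. The function $v\mapsto v(2+\ln(dP/v^2))$ increases for $v^2\le dP$, so $V_*L_*\le V(L+2)$ on $\Omega(d,V,P)$. Also, $D_*\ln(1+L_*)\le\epsilon V_*L_*+C_\epsilon V_*$ for every $\epsilon>0$. A smaller coefficient would therefore contradict Corollary 1 with $d=V=D$ and $P\to\infty$.

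## V. Conclusion

The factor $\sqrt{D_*P_*}$ in (1) can be lowered to $\frac2\pi V_*\ln(D_*P_*/V_*^2)$, up to the remainder in (2), and this leading term is optimal among dimension-free bounds. A truncated fractional helix is asymptotically the hardest comparator for each $p\ge2$, and also as $p\uparrow2$.

We have not determined the constants in fixed dimension or for fixed $p<2$. The algorithm of Theorem 4 outputs the projection of a convergent series over countably many runs. Whether its guarantees can be reached with the $O(\log T)$ cost per round of [1] remains open.

## References

[1] H. Gokcesu and S. S. Kozat, "Universal online convex optimization with minimax optimal second-order dynamic regret," arXiv:1907.00497.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

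[4] A. Cutkosky, "Parameter-free, dynamic, and strongly-adaptive online learning," *ICML*, 2020.

[5] A. Jacobsen and A. Cutkosky, "Parameter-free mirror descent," *COLT*, 2022.

[6] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968.

[7] Z. Zhang, A. Cutkosky, and I. C. Paschalidis, "Unconstrained dynamic regret via sparse coding," *NeurIPS*, 2023.

[8] A. Jacobsen and F. Orabona, "An equivalence between static and dynamic regret minimization," *NeurIPS*, 2024.

[9] A. Jacobsen, A. Rudi, F. Orabona, and N. Cesa-Bianchi, "Dynamic regret reduces to kernelized static regret," *NeurIPS*, 2025.

[10] A. Rakhlin and K. Sridharan, "Online nonparametric regression with general loss functions," preprint, 2015.

[11] P. Liautaud, P. Gaillard, and O. Wintenberger, "Minimax-optimal and locally-adaptive online nonparametric regression," *ALT*, 2025.

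[12] R. M. Dudley, "Fréchet differentiability, $p$-variation and uniform Donsker classes," *Ann. Probab.*, 1992.

[13] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," *COLT*, 2008.

[14] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Trans. Amer. Math. Soc.*, 1941.

[15] R. Mathias, "The Hadamard operator norm of a circulant and applications," *SIAM J. Matrix Anal. Appl.*, 1993.

[16] N. Eisenbaum and C. A. Tudor, "On squared fractional Brownian motions," *Séminaire de Probabilités XXXVIII*, 2005.

[17] D. Lépingle, "La variation d'ordre $p$ des semi-martingales," *Z. Wahrsch. Verw. Gebiete*, 1976.

[18] A. Cutkosky, "Combining online learning guarantees," *COLT*, 2019.

[19] A. Cutkosky, "Artificial constraints and hints for unbounded online learning," *COLT*, 2019.

[20] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," *NeurIPS*, 2016.

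## Appendix

### Proof of Lemma 2

Let $\mathcal C$ be the class of continuous, even, nonnegative, $2\pi$-periodic functions $a$ with $\hat a(k)\le0$ for all $k\ne0$. Taking Fejér means at zero gives $\sum_{k\ne0}|\hat a(k)|=\hat a(0)-a(0)$. So $\mathcal C$ consists of the nonnegative multiples of $1-\phi$, where $\phi$ is the Fourier transform of a symmetric sub-probability measure on $\mathbb Z$. The class has three closure properties.

*Powers.* If $a\in\mathcal C$ and $0<\theta\le1$, then $a^\theta\in\mathcal C$. Indeed, $(1-\phi)^\theta=1-\sum_{n\ge1}b_n\phi^n$, with $b_n\ge0$ and $\sum_n b_n=1$.

*Limits.* A continuous function that is a bounded pointwise limit of members of $\mathcal C$ belongs to $\mathcal C$, by dominated convergence.

*Subsampling.* If $a\in\mathcal C$ and $a(0)>0$, then for every integer $M\ge1$,
$$\Big(\sum_{j\bmod M}\frac1{a((\omega+2\pi j)/M)}\Big)^{-1}\in\mathcal C. \tag{8}$$
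To see this, normalize $a=1-\phi$. Consider the killed random walk from zero whose step law has transform $\phi$. Its expected visit counts $\mathcal G(x)$ have transform $1/a$. Hence the sum in (8) equals $M\sum_k\mathcal G(Mk)e^{ik\omega}$. By the strong Markov property, the successive visits to $M\mathbb Z$, divided by $M$, form another symmetric killed random walk. If its step law has transform $\tilde\phi$, the sum equals $M/(1-\tilde\phi)$. This proves (8).

Let $\alpha=1+2/p\in(1,2]$. By the power property, $a(\omega)=\epsilon+|2M\sin(\omega/2)|^\alpha$ belongs to $\mathcal C$ for $0<\epsilon\le1$. Apply (8) with odd $M$, $|j|<M/2$ and $|\omega|\le\pi$. The resulting function is at most $1+\pi^\alpha$, and
$$\Big|2M\sin\frac{\omega+2\pi j}{2M}\Big|\ge\frac2\pi|\omega+2\pi j| .$$
We may therefore let $M\to\infty$ and then $\epsilon\to0$. The limit is $a_p/S_p$, which is continuous and vanishes at zero. Thus $1/S_p\in\mathcal C$. Taking the square root gives $\psi_p\in\mathcal C$ with $\psi_p(0)=0$, which is the stated expansion.

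Finally, multiply the expansion by $S_p$, integrate term by term, and use (5). This gives $\sum_k\nu_kk^{2/p}=c_p$. ∎

### Proof of Theorem 1

Call the rounds $t\le T$ with $\tau_t=i$ block $i$, and let $n=\tau_T$. Each of the first $n-1$ blocks has a subgradient sum of norm greater than $\lambda$. Expanding the squared norms of all block sums gives
$$(n-1)\lambda^2\le G_T^2+2\sum_t\langle g_t,z_t\rangle. \tag{9}$$

For $1\le i\le n$, let $U(i)$ be the value of $w$ at the last round of block $i$. We have $\|z_t\|\le\lambda$, and $z_t=0$ at the start of each block. Summation by parts within the blocks gives
$$\sum_t\langle g_t,U(\tau_t)-w_t\rangle=\sum_{t\ge2}\langle z_t,w_t-w_{t-1}\rangle\le\lambda P=VG. \tag{10}$$

Extend $U$ to $\mathbb Z$ by letting it decay linearly to zero over $m$ steps at each end. Let $\bar U$ be the extension that stays constant at each end. Every residue class modulo $k$ samples a subsequence of $w$, possibly with repetitions. Hence $\sum_i\|\bar U(i+k)-\bar U(i)\|^2\le kV^2$.

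The difference $U-\bar U$ has at most $2m$ nonzero one-step increments, each of norm at most $r/m\le V/m$. By the triangle inequality in $\ell^2$,
$$\sum_i\|U(i+k)-U(i)\|^2\le V^2\big(\sqrt k+k\sqrt{2/m}\big)^2 .$$
The weights satisfy $\nu_k\le1/(2k^2)$ and $\sum_{k\le m}k\nu_k\le\frac1\pi\ln m+\frac12$. So the lags $k\le m$ contribute at most $(\frac1\pi\ln m+5)V^2$ to $\mathcal E(U)$.

For larger lags, use $\sum_i\|U(i+k)-U(i)\|^2\le4\sum_i\|U(i)\|^2$ and $\sum_{k>m}\nu_k\le1/(\pi m)$. Together with the $\beta$ term, these lags contribute at most
$$\frac3m\sum_i\|U(i)\|^2\le\frac3m(n-1+2m)r^2 .$$
Since $r^2/m\le V^4/P^2=\eta^2\lambda^2$, we obtain
$$\mathcal E(U)\le\Big(\frac{\ln m}\pi+11\Big)V^2+3\eta^2(n-1)\lambda^2. \tag{11}$$
The kernel satisfies
$$\pi\kappa(0)\le\int_0^\pi\frac{d\omega}{1/m+\omega}+\int_0^\pi\Big(\frac1{2\sin(\omega/2)}-\frac1\omega\Big)d\omega=\ln(1+\pi m)+\ln\frac4\pi\le\ln m+\pi .$$

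By Lemma 3, (10) and (11), the regret is at most
$$\Big(\frac{\ln m}\pi+7\Big)VG+\frac32\eta(n-1)\lambda^2-3\eta\sum_t\langle g_t,z_t\rangle .$$
By (9), the last two terms total at most $\frac32VG$. Since $\ln m\le2L+\ln2$, the theorem follows. ∎

### Proof of Theorem 2

Write $H=1/p$.

**(a)** Use Lemma 3 with $\tau_t=t$, $\beta=1/T$ and $\eta=VT^{1/2-H}/G$. Then $\kappa(0)\le c_p$. Let $U$ be $w$ extended by zero.

At lag $k$, at most $T$ pairs have both indices in the time range. The $p$-th powers of their increments sum to at most $kV^p$. By Hölder's inequality, the squares sum to at most $k^{2H}T^{1-2H}V^2$. By Lemma 2, these pairs contribute at most $c_pT^{1-2H}V^2$ to the energy.

At most $2\min(k,T)$ pairs have exactly one index in the range, and each has squared increment at most $V^2$. Apply Parseval's identity to the indicator of $\{1,\dots,T\}$, and use $\psi_p(\omega)\le a_p^{-1/2}|\omega|^{1/2+H}$. This gives
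$$\sum_k2\nu_k\min(k,T)=\frac1\pi\int_0^\pi\psi_p(\omega)\frac{\sin^2(T\omega/2)}{\sin^2(\omega/2)}\,d\omega\le\frac{C\,T^{1/2-H}}{\sqrt{a_p}\,(1/2-H)},$$
where we bounded the ratio of sines by $\min(T^2,\pi^2/\omega^2)$. The $\beta$ term is at most $V^2$. Hence $\mathcal E(U)\le(c_pT^{1-2H}+C_pT^{1/2-H})V^2$, and Lemma 3 gives (a).

**(b)** By scaling, let $V=1$.

*Reparametrization.* Put $s_t=V_p(w_1,\dots,w_t)^p\in[0,1]$. Appending one point to a subsequence shows that $\|w_t-w_{t'}\|\le|s_t-s_{t'}|^H$. Define $F(s_t)=w_t$, interpolate linearly, and extend by constants.

Then $\|F\|\le1$ and $\|F(s')-F(s)\|\le|s'-s|^H$. Within one interpolation cell, this is immediate. For $s<s'$ in different cells, write them as the means of random cell endpoints $X\le X'$. Jensen's inequality gives $\|F(s')-F(s)\|\le\mathbb E(X'-X)^H\le(s'-s)^H$.

*Smoothing.* Let $F_\delta(s)=\delta^{-1}\int_0^\delta F(s+v)\,dv$. It is within $\delta^H$ of $F$ and has Lipschitz constant at most $\delta^{H-1}$. Writing $\Delta_hF(s)=F(s+h)-F(s)$, we get
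$$\|\Delta_hF_\delta-\mathbf 1_{\{\delta<h\}}\Delta_hF\|\le2\delta^\gamma\sqrt h\,e^{-|\ln(\delta/h)|/2}. \tag{12}$$
Set $\ell=\gamma^{-1/3}>1$. For integers $b\ge0$, let $\xi_b=b\ell^2$ and
$$A_b=\frac1\ell\int_{\xi_b}^{\xi_b+\ell}F_{e^{-\xi}}\,d\xi,\qquad W_b=A_{b+1}-A_b .$$
Then $F=A_0+\sum_bW_b$, with uniform convergence.

*Bounds on each band.* Integrating (12) gives
$$\|\Delta_hA_b-\theta_b(h)\Delta_hF\|\le\frac8\ell e^{-\gamma\xi_b}\sqrt h ,$$
where $\theta_b(h)\in[0,1]$, and $\theta_b(h)=1$ for $h>e^{-\xi_b}$. So $\theta_{b+1}(h)-\theta_b(h)$ vanishes unless $h\le e^{-\xi_b}$. In that case, $\|\Delta_hF\|\le e^{-\gamma\xi_b}\sqrt h$. Therefore
$$\|\Delta_hW_b\|\le v_b\sqrt h,\qquad v_b=(1+16/\ell)e^{-\gamma\xi_b},$$
and the sequence $W_b(s_t)$ has 2-variation at most $v_b$.

Its norm is at most $e^{-H\xi_b}+e^{-H\xi_{b+1}}\le r_b:=v_be^{-\xi_b/2}$. By the Lipschitz bound, its path variation is at most $P_b:=2v_be^{(\xi_b+\ell^2+\ell)/2}$. Theorem 1 applies, with $\ln(r_bP_b/v_b^2)=\ln2+(\ell^2+\ell)/2$.

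*Summation.* Add the copies of Algorithm 1 for all $b$. They share one kernel and have geometrically decreasing step sizes, so the series of outputs converges. Since $\gamma\ell^2=1/\ell$, their total regret is at most
$$\Big(\frac{\ell^2+\ell}\pi+10\Big)\frac{1+16/\ell}{1-e^{-1/\ell}}\,G\le\frac{\ell^3}\pi\Big(1+\frac C\ell\Big)G .$$
The remaining sequence $A_0(s_t)$ is covered by Theorem 1 with $r=V=1$ and $P=e^{\ell/2}$, at cost $C\ell G$. As $\ell^3=1/\gamma$, this proves (b). ∎

### Proof of Corollary 2

The upper bounds in (a) and (c) follow from Theorem 2 and (3). For $p<3/2$, use $V_{3/2}\le V_p$. The upper bound in (b) follows from Theorem 1 and (3), with $r=V$ and $P=V\sqrt T$.

For the lower bound in (a), fix $\delta$ and take $d=D$. Condition (6) holds for large $T$. Apply Theorem 3, let $T\to\infty$, and then let $\delta\to0$.

For (b), apply the construction in Corollary 1 with $d=\min(D,V)$ and $P=V\sqrt T$, for $T\ge V^2/d^2$. It uses exactly $T$ rounds, and $L=\frac12\ln T-\ln(V/d)$.

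For (c), let $3/2\le p<2$. On $(0,\pi]$, we have $a_p\omega^{-1-2/p}\le S_p(\omega)\le C\omega^{-1-2/p}$. Take $\delta=A/T$ with $A\ge1$. The left side of (6) is at most $CV^2/A$. So (6) holds with $d=D$ for some $A$ that depends only on $V/D$. For large $T$, Theorem 3 gives
$$\mathcal M(\Omega_{p,T}(V))\ge\frac{\sqrt{a_p}\,V}{\pi\gamma}\big(A^{-\gamma}-(\pi T)^{-\gamma}\big).$$
Let $T\to\infty$, and then let $p\uparrow2$. The result follows from $a_p\to1$ and $1/\gamma=2p/(2-p)$. ∎

### Proof of Claim 1

Work along a segment of length $D$ in the set, with the origin at its midpoint. Let $T=\lfloor P^2/V^2\rfloor$ and $J=\lfloor\log_2(Td^2/V^2)\rfloor$. Then $J\ge L$ and $2^J\le T$. Take $g_t=-\sigma_tG/\sqrt T$ along the segment, with independent uniform signs.

For $1\le j\le J$ and each interval $I=[i2^j,(i+1)2^j]\subset[0,T]$, let $\Lambda_I$ be the symmetric tent on $I$ of height $2^{j/2}$. Set
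$$u_t=a\sum_I\operatorname{sign}\Big(\sum_s\sigma_s\Lambda_I(s)\Big)\Lambda_I(t).$$
Level $j$ of the sum is bounded by $2^{j/2}$ and has Lipschitz constant at most $2^{1-j/2}$. Summing over the levels gives $|u_t|\le Ca2^{J/2}$ and $|u_t-u_s|\le Ca\sqrt{|t-s|}$. With $a=V/(2C\sqrt T)$, the comparator lies in the segment and belongs to $\Omega(d,V,P)$.

Khintchine's inequality gives $\mathbb E|\sum_s\sigma_s\Lambda_I(s)|\ge c2^j$, and level $j$ has at least $T/2^{j+1}$ intervals. The comparator's expected loss is therefore at most $-cVJG$. The learner's expected loss is zero. ∎

### Proof of Claim 2

Consider a layer $v$ with $\|v_t\|\le r$ and path variation $P'$. Write $v_{s,t}$ for coordinate $t$ of $v_s$. For each $t$,
$$2v_{t,t}^2\le v_{1,t}^2+v_{T,t}^2+\sum_{s<T}|v_{s+1,t}^2-v_{s,t}^2| .$$
Sum over $t$ and apply Cauchy–Schwarz to get $\sum_tv_{t,t}^2\le r^2+rP'$. Hence
$$T^{-1/2}\sum_t\langle\sigma_te_t,v_t\rangle\le\sqrt{r(r+P')}.$$
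For layer $j$, the right side is at most $\sqrt{D_j(P_j+D_j)/2}$. The same linear functional is at most $D/2$ on the constant sequence $x$, and at least $\frac2\pi VL$ on $u$. Summing over the layers proves the claim. ∎

### Proof of Lemma 4

*Clipping.* Let $M_t=\max_{s\le t}\|g_s\|$, with $M_0=0$. Shorten $g_t$, if necessary, to norm $M_{t-1}$. This changes the linearized regret by at most $D\sum_t(M_t-M_{t-1})\le DG_T$. The squared norms of the shortened vectors up to round $t$ sum to $G_t^2-M_t^2\le G_{t-1}^2$.

By Lemma 1, it remains to construct a strategy that is told a nondecreasing bound $B_t=G_{t-1}$ before round $t$. Its inputs, which we again call $g_t$, satisfy $\sum_{s\le t}\|g_s\|^2\le B_t^2$. Rounds with $B_t=0$ have zero input and can be ignored.

*Restart schedules.* Fix $a$, and set $J=2+\lceil\Phi_a/r_a\rceil$ and $q=1+1/J$. For each $0\le j<J^2$, define the budgets $b_k=q^{j+kJ^2}$, $k\in\mathbb Z$. While $B_t\in(b_{k-1},b_k]$, run $(a,j)$ uses a fresh copy of strategy $a$ with budget $b_k$. By Lemma 1, we keep its outputs $y_t$ in the ball of radius $r_a$.

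For some $j$, a budget lies in $[B_T,qB_T]$. Since $q^{J^2}\ge J$, the budgets used by this run total at most $qB_T/(1-1/J)\le(1+4/J)B_T$. Its regret against $\Omega_a$ is therefore at most $(\Phi_a+4r_a)B_T$.

*Weights.* Put $\epsilon=r_a\pi_a/J^2$ and $\ell_t=\langle g_t,y_t\rangle$. For each integer power $b$ of two, consider the epoch in which $B_t\in(b/2,b]$. Start a wealth at $\epsilon b$, and multiply it by $1-\ell_t/(2r_ab)\in[\frac12,\frac32]$ after each round. Give the run the weight $\alpha_t$, equal to its current wealth divided by $2r_ab$. If $W>0$ is the final wealth of the epoch, then
$$\sum_t\alpha_t\ell_t=\epsilon b-W .$$
Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and then $\ln x\le x-1$, we get
$$-\sum_t\ell_t\le2r_ab\Big(\ln\frac W{\epsilon b}+\frac14\Big)\le W+2r_ab\ln\frac{2r_a}\epsilon .$$
The values of $b$ sum to at most $4B_T$. Over all epochs,
$$\sum_t\alpha_t\ell_t\le4\epsilon B_T,\qquad\sum_t(\alpha_t-1)\ell_t\le\Big(4\epsilon+8r_a\ln\frac{2J^2}{\pi_a}\Big)B_T. \tag{13}$$

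*Summation.* Output the sum of $\alpha_ty_t$ over all runs, plus the output of the static learner in Section II. The series converges absolutely, because $\|\alpha_ty_t\|\le\epsilon(3/2)^t$ and the values of $\epsilon$ sum to $\sum_ar_a\pi_a\le CD$.

Compare the static learner with $u_1$, the selected run with $u_t-u_1$, and every other run with zero. The bounds (13) and $B_T\le G_T$ give the result. For a constant comparator, compare all runs with zero. ∎

### Proof of Theorem 4

Apply Lemma 4 to the union of the following three families. Each satisfies $\sum_ar_a\pi_a\le CD$. We may assume that $u$ is not constant.

**(a)** For integers $i\ge0$ and $k,n\ge1$, use Theorem 1 with
$$V=2^{-i}Dk/n,\qquad r=\min(2^{-i}D,V),\qquad P=e^nV^2/r,$$
and weight $\pi_a=(kn)^{-2}$.

Given $u$, choose $i$ with $D_*\le2^{-i}D<2D_*$. Let $n=\lceil L_*\rceil+1$ and $k=\lceil2^inV_*/D\rceil$. Then
$$V_*\le V\le V_*+2D_*/n,\qquad D_*\le r\le2D_*,\qquad P\ge P_* .$$
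Thus $\Phi_a=(\frac2\pi n+9)V\le\frac2\pi V_*L_*+CV_*$. The logarithmic term in Lemma 4 is at most $CD_*\ln(CnV_*/D_*)\le C(V_*+D_*\ln(1+L_*))$.

**(b)** For positive integers $n,j,k$ with $j<n/2$, use Theorem 2(a) with horizon $n$, exponent $p'=n/j$ and $V=Dk/n$. Restrict its class to $\|w_t\|\le r_a=D$, and set $\pi_a=(njk)^{-2}$.

Given $p$ and $T\ge p$, choose $n=T$, $j=\lfloor T/p\rfloor$ and $k=\lceil TV_p(u)/D\rceil\le T^2$. Then $0\le1/p-1/p'<1/T$ and $V_{p'}(u)\le V\le V_p(u)+D/T$. As $T\to\infty$, we have $c_{p'}\to c_p$ and $T^{1/T}\to1$, while $C_{p'}$ stays bounded. The logarithmic term is $O_p(D\ln T)$.

**(c)** For integers $n\ge6$ and $k\ge1$, use Theorem 2(b) with $1/p'=1/2+1/n$ and $V=Dk/n$. Restrict its class to $\|w_t\|\le r_a=D$, and set $\pi_a=(nk)^{-2}$.

Choose $n=\lceil1/\gamma\rceil$ and $k=\lceil nV_p(u)/D\rceil$. Then $p'\ge p$ and $V_{p'}(u)\le V\le V_p(u)+D/n$. Hence
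$$\Phi_a\le\frac{1+C\gamma^{1/3}}{\pi\gamma}V_p(u)+CD .$$
The logarithmic term is at most $C(V_p(u)+D\ln n)$, which is absorbed in the stated bound. ∎
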